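# Arms and Non-Stationarity Separate in Latent Auto-Regressive Bandits

Claude

*Autonomous unpublished manuscript*

## Contribution(s)

1. We reduce bandits driven by one hidden scalar state to forecasting that state. The number of arms enters the dynamic regret only through an additive term, whatever mechanism moves the state.
   **Context:** In general non-stationary bandits, the number of arms multiplies the cost of change (Auer et al., 2002; Besbes et al., 2014).
2. We determine the minimax dynamic regret of latent auto-regressive bandits of every fixed order, up to logarithmic factors.
   **Context:** Trella et al. (2024) introduced the model. Their bound requires a contraction condition that can hold only at order one.
3. We prove that no such reduction exists for a two-dimensional state.
   **Context:** Trella et al. chose a scalar state for clarity and left vector states to future work.

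## Abstract

In a latent auto-regressive (AR) bandit, the mean rewards of $K$ arms are unknown affine functions of one hidden state. We show that the cost of learning the arms and the cost of following the state add rather than multiply. Suppose that some forecaster predicts the state with total squared error $\kappa$ per piece, on $S$ unknown pieces of time. Our algorithm, RULER, turns it into a policy with dynamic regret $\tilde O(\sqrt{\kappa(K+S)T})$. For a Gaussian AR state of fixed order $k$, with unknown coefficients and innovation variance $\sigma_z^2$, this gives the minimax rate $\tilde\Theta(\sqrt{KT}+\sigma_z^{1/(2k)}T)$. No stability margin or special noise structure is needed. We also obtain the minimax rates for adversarial innovations and for regime switching. With a two-dimensional regime-switching state, the separation fails: regret of order $K^{1/4}\sqrt{ST}$ can be unavoidable.

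## 1 Introduction

Change is expensive in a non-stationary bandit because any arm may have become the best one. All $K$ arms must be checked repeatedly. The regret is therefore of order $\sqrt{KST}$ with $S$ stationary segments, and $(KV)^{1/3}T^{2/3}$ with total variation $V$.

Trella et al. (2024) observed that in applications such as mobile health, the changes often have one hidden cause, for example the burden that a user feels. They modeled this cause as an AR process, to which each arm responds with its own unknown slope. Their aim was a dynamic regret bound governed by how unpredictable the state is, rather than by how much it moves.

Their bound does not settle this question. Its leading term is proportional to $\sigma_zT/\sqrt{1-\sigma_{\max}(\Gamma)^2}$, where $\Gamma$ is the companion matrix of the process. For $k\ge2$, this matrix has a unit row, so $\sigma_{\max}(\Gamma)\ge1$ and the bound does not apply. The analysis also takes each arm's noise to be proportional to its slope, which makes all arms equally informative.

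Without that assumption, the agent must decide where to measure the state. The best arm may reveal nothing about it, and an informative arm may be costly. There may be just one informative arm among the $K$, recognizable only while the state moves. We show that these difficulties together cost only an additive term of order $\sqrt{KT}$, up to logarithms, for each fixed order.

**Contributions.** We propose RULER (Algorithm 1), which measures the state with an arm that is nearly optimal at the time and predicts the other nearly optimal arms from it. Theorem 4.3 bounds its regret for an arbitrary forecaster. Theorems 4.4 and 5.1 give the following minimax rates for fixed $k$, up to logarithms.

| Latent state of order $k$, unknown coefficients | Minimax dynamic regret |
|---|---|
| Gaussian innovations of variance $\sigma_z^2$ | $\sqrt{KT}+\sigma_z^{1/(2k)}\,T$ |
| Arbitrary innovations of total size $V$ | $\sqrt{KT}+V^{1/(2k+1)}T^{2k/(2k+1)}$ |
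| $S$ regimes, each with its own recurrence | $\sqrt{(K+S)T}$ |

Theorem 5.2 shows that the general reduction is possible only for a scalar state.

## 2 Related Works

### 2.1 Non-Stationary Bandits

Auer et al. (2002) and Besbes et al. (2014) obtained the switching and variation rates above. Auer et al. (2019) and Wei and Luo (2021) removed the need to know the budget, using random tests on many time scales. We borrow that device to find an informative arm.

The exponent $1/(2k+1)$ is known for smoothly varying means (Jia et al., 2023; Suk, 2024). That setting corresponds to the one recurrence whose roots all equal 1, and its arms vary separately. Foster and Rakhlin (2020) reduce bandits to online regression, but their bound multiplies the regression error by $K$.

### 2.2 AR Bandits

Chen et al. (2023) and Liu et al. (2023) study arms that follow separate AR processes. Gornet and Sinopoli (2024) allow a shared linear Gaussian state and prove a linear bound on dynamic regret. Jin et al. (2026) add probing to history-based contexts, and leave the finite-sample analysis of their full algorithms open. Estimating signals that obey an unknown recurrence is a classical problem (Juditsky and Nemirovski, 2009), and our forecaster uses standard tools.

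### 2.3 Low-Rank Bandits

A shared state gives the time-by-arm matrix of means low rank. When rows are identified to the agent and revisited, Jain and Pal (2023) obtain square-root regret at rank one. Jedra et al. (2024) obtain $\tilde O((S+K)^{3/4}\sqrt T)$ for $S$ rows under incoherence and conditioning assumptions.

For sequential problems, Azizi et al. (2022) assume that only a few arms are ever optimal. The bounds of Duong et al. (2024) and Khosravi and Huo (2026) contain terms of order $T^{2/3}$. In our setting the rows are unlabeled, may all be different, and satisfy no diversity condition. To our knowledge, the additive rate is new even for a piecewise constant state with unknown change points.

## 3 Problem Setting

### 3.1 Notation

Throughout, $2\le K\le T$, $1\le k\le T$ and $L=\lceil\log_2T\rceil+1$. The letters $c,C$ denote absolute constants. The symbol $\tilde O$ hides an absolute constant and a fixed power of $L$. We write $x\wedge y=\min(x,y)$ and $\operatorname{osc}_B(f)=\max_Bf-\min_Bf$.

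### 3.2 Latent Auto-Regressive Bandits

**Definition 3.1 (Scalar Latent Bandit).** A hidden sequence $z_1,\dots,z_T\in\mathbb R$ is generated before play begins. In round $t$, the agent selects an arm $a_t$ and observes only
$$r_t=m_t(a_t)+\varepsilon_t(a_t),\qquad m_t(a)=\mu_a+\beta_az_t .$$
The intercepts $\mu_a$ and slopes $\beta_a$ are unknown.

The *innovations* of $z$ with respect to $\gamma\in\mathbb R^{k+1}$ are
$$\xi_t=z_t-\gamma_0-\sum_{j=1}^k\gamma_jz_{t-j}.$$
A sequence on an interval is *$k$-exact* if, for some $\gamma$, all innovations computed within that interval vanish. We consider three environments. In each, the coefficients are unknown and unrestricted.

- **(G)** $z$ is a Gaussian process with $\mathbb Ez_t^2\le1$ and i.i.d. $\mathcal N(0,\sigma_z^2)$ innovations, where $\sigma_z\le1$. This is the state process of Trella et al., with its scale normalized.
- **(I)** $|z_t|\le1$, and $\sum_t|\xi_t|\le V$ for some $\gamma$, where $V\le T$.
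- **(R)** $|z_t|\le1$, and $[1,T]$ splits into at most $S\le T$ unknown intervals on each of which $z$ is $k$-exact.

### 3.3 Connecting Latent AR Bandits With Forecasting

A *forecaster* is a deterministic rule. Given a round index and the (round, observation) pairs fed to it so far, it returns a number in $[-2,2]$.

**Definition 3.2 (Forecastability).** Let $\kappa\ge1$. A sequence $z\in[-1,1]^T$ is *$(\kappa,S)$-forecastable* by a forecaster $\mathcal F$ if $[1,T]$ splits into $S$ intervals, called *pieces*, with the following property. Fix any $\mu,\beta\in[-1,1]$ and any rounds $t_1<\dots<t_N$ that meet $s$ pieces. Feed $\mathcal F$ the values $y_i=\mu+\beta z_{t_i}$ with independent, centered, 1-sub-Gaussian noise added. Then its successive predictions $\phi_i$ satisfy
$$\mathbb E\sum_i(\phi_i-y_i)^2\le\kappa s .$$

The forecaster is not told the pieces. Let $S_k(z)$ be the least number of intervals partitioning $[1,T]$ such that, on each, $z$ is within Euclidean distance 1 of a $k$-exact sequence.

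**Lemma 3.3 (AR Forecaster).** There is a forecaster, depending only on $k$ and $T$, by which every $z\in[-1,1]^T$ is $(CkL,S_k(z))$-forecastable.

*Proof.* See Appendix A.1.

**Lemma 3.4 (Number of Pieces).** In (G), $\mathbb ES_k(z)\le3+6T\sigma_z^{1/k}$. In (I), $S_k(z)\le1+3T(V/T)^{2/(2k+1)}$. In (R), $S_k(z)\le S$.

*Proof.* See Appendix A.2.

### 3.4 Assumptions

**Assumption 3.5 (Scale).** For every arm, $|\mu_a|\le1$ and $|\beta_a|\le1$.

**Assumption 3.6 (Noise).** Given $z$, the vectors $\varepsilon_t(\cdot)$ are independent over $t$, with centered 1-sub-Gaussian coordinates.

Both assumptions hold throughout. Slopes may be zero or of either sign, and the noise law may depend on the arm and the round.

### 3.5 Regret

Let $g_t(a)=\max_bm_t(b)-m_t(a)$ be the gap of arm $a$. Like Trella et al., we compare with the dynamic oracle, which sees the state:
$$\operatorname{Regret}(T)=\mathbb E\sum_{t=1}^Tg_t(a_t).$$

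## 4 RULER Algorithm for Latent AR Bandits

In each round, RULER refines its estimate of the gaps through a sequence of levels, in the manner of Auer (2002). Level $j$ receives an estimate of $g_t\wedge h_j$ and returns a sharper estimate of $g_t\wedge h_{j+1}$, where $h_{j+1}=h_j/2$.

Each level keeps a library of *nodes*. A node consists of a closed sup-norm ball in $\mathbb R^K$, a fixed set $B$ of arms, and its own copy of Algorithm 2. The radii are random, as in the ball carving of Linial and Saks (1993) and Bartal (1996).

**Algorithm 1: RULER**

*Inputs:* a forecaster $\mathcal F$, its parameter $\kappa$, and a target accuracy $\alpha\in[1/T,1]$.

Set $\eta=1/(100L)$ and $h_j=2^{-j}\cdot4/\eta$. Let $J$ be the first index with $h_J\le\alpha$, and let $p_j=2^j/(2^{J+1}-1)$ for $0\le j\le J$. In round $t$:

1. Set $\hat g^0_t=0\in\mathbb R^K$. For $j=0,\dots,J$, do the following.
   - Select the oldest level-$j$ node whose ball contains $\hat g_t^j$. If there is none, create one and select it. The new node has center $v=\hat g_t^j$, arm set $B=\{a:v(a)\le3h_j/4\}$ and radius $3\eta h_jG$. Here $G$ is drawn afresh with $\mathbb P(G=i)=2^{-i}$ for $i\ge1$.
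   - Obtain the selected node's prediction $F_t\in\mathbb R^B$. Set $\hat g_t^{j+1}(a)=(\max_BF_t-F_t(a))\wedge h_{j+1}$ for $a\in B$, and $\hat g_t^{j+1}(a)=h_{j+1}$ otherwise.
2. Draw a level $j_t\sim p$. The node selected at that level *serves* the round: it chooses the arm, and no other node sees the reward.

Every $\hat g_t^j$ has a zero coordinate, so arm sets are nonempty.

A node forecasts one of its arms, the *ruler*, and regresses all its arms on that forecast. The ruler should have a large slope. To find one, the node counts how often the forecaster predicts each arm clearly better than the arm's running average does.

**Algorithm 2: A node with arm set $B$**

Let $n=|B|$ and $\tau=\kappa+100L$. Number the rounds served by the node $i=1,2,\dots$. Each dyadic interval $I$ of these indices has an independent uniform *challenger* $c_I\in B$, its own copy of $\mathcal F$, and a score that starts at 0. In each served round, draw one of four modes uniformly.

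- **Average.** Pull a uniform arm of $B$. These rounds define the running averages: $\bar F_1=0$, and $\bar F_i(a)$ is $\frac{4n}{i-1}\sum_{s<i}\mathbb I[s\text{ is Average},\,a_s=a]\,r_s$ clipped to $[-2,2]$.
- **Test.** Draw a length uniformly from $\{1,2,4,\dots,2^{L-1}\}$. Let $I$ be the dyadic interval of that length containing $i$, and let $\phi$ be the forecast of its copy. Pull $c_I$, feed the copy, and add $(r_i-\bar F_i(c_I))^2-(r_i-\phi)^2$ to the score. When this score first reaches $\tau$, the arm $c_I$ gains one *win*.
- **Track.** Pull the ruler and feed the ruler's copy of $\mathcal F$.
- **Fit.** Pull a uniform arm of $B$. Record $x_i=(1,\phi_i)^\top$, where $\phi_i$ is the forecast of the ruler's copy, and record $Y_i(a)=n\,\mathbb I[a_i=a]\,r_i$ for all $a\in B$.

Epoch 0 starts with an arbitrary ruler. Epoch $e\ge1$ starts after the round in which some arm first reaches $2^{e-1}$ wins. That arm becomes the ruler, with a new copy of $\mathcal F$.

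Whenever the node is selected, it forms $x=(1,\phi)^\top$ from the ruler's forecast for the current round and predicts
$$F(a)=x^\top\Big(n\,\mathrm{Id}+\sum_sx_sx_s^\top\Big)^{-1}\sum_sx_sY_s(a).$$
The sums run over the earlier Fit rounds of the current epoch.

RULER makes $O(L)$ forecaster calls per round and otherwise runs in time polynomial in $K$ and $T$.

### 4.1 Estimation Error

For a set of arms $B$, define
$$b(B)=\max_{a\in B}|\beta_a|,\qquad\chi(B)=\operatorname{osc}_B(\beta)/b(B)\in[0,2],$$
with $0/0=0$. Decisions depend only on differences between arms. A forecasting error for the steepest arm affects these differences only through the factor $\chi(B)$.

**Lemma 4.1 (Error of a Node).** Let $z$ be $(\kappa,S)$-forecastable by $\mathcal F$. If a node serves a fixed sequence of rounds, then over those rounds
$$\mathbb E\sum_i\big(1\wedge\operatorname{osc}_B(F_i-m_i)^2\big)=\tilde O\big(\kappa|B|+\chi(B)^2\kappa S\big).$$

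*Proof.* See Appendix A.3.

Call round $t$ *accurate at level $j$* if $\|\hat g_t^j-g_t\wedge h_j\|_\infty\le\eta h_j$. When $|z_t|\le1$, all gaps are at most 4, so the round is accurate at level 0.

Suppose that round $t$ is accurate at level $j$ and that its node has radius at most $h_j/8$. The node's center is then at distance less than $h_j/4$ from $g_t\wedge h_j$. Hence
$$\{a:g_t(a)\le h_j/2\}\subseteq B\subseteq\{a:g_t(a)<h_j\}.\tag{1}$$
Call a node *useful* if it is selected in at least one such round.

**Lemma 4.2 (Size of a Library).** Let $z\in[-1,1]^T$. At each level,
$$\mathbb E\sum_{\text{useful}}|B|=\tilde O(K),\qquad\mathbb E\sum_{\text{useful}}\chi(B)=\tilde O(1).$$

*Proof.* See Appendix A.4.

A level may contain polynomially many nodes, each forecasting on its own. The second bound says that together they pay the forecasting cost only a polylogarithmic number of times.

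### 4.2 Regret Bound

**Theorem 4.3 (Separation).** If $z$ is $(\kappa,S)$-forecastable by $\mathcal F$, then RULER satisfies
$$\operatorname{Regret}(T)=\tilde O\Big(\alpha T+\frac{\kappa(K+S)}{\alpha}\Big).$$
With $\alpha=1\wedge\sqrt{\kappa(K+S)/T}$, the regret is $\tilde O\big(\sqrt{\kappa KT}+\sqrt{\kappa ST}\big)$.

*Proof.* See Appendix A.5.

**Theorem 4.4 (Latent AR Bandits).** With the forecaster of Lemma 3.3 and a suitable $\alpha$, RULER has regret $\tilde O(\sqrt k\,R^*)$, where
$$R^*=\sqrt{KT}+\begin{cases}\sigma_z^{1/(2k)}\,T&\text{in (G)},\\ V^{1/(2k+1)}\,T^{2k/(2k+1)}&\text{in (I)},\\ \sqrt{ST}&\text{in (R)}.\end{cases}$$
The agent needs to know only $K$, $T$, $k$, and the one number $\sigma_z$, $V$ or $S$. In (G), rewards are first divided by $1+4\sqrt L$.

*Proof.* See Appendix A.6.

The first term is the cost of a stationary bandit. The second is the cost of following the state, and it does not involve $K$.

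For example, a fixed number of sinusoids with unknown frequencies gives $V=0$. The regret is then $\tilde O(\sqrt{KT})$, although the total variation can be linear in $T$. Taking $k=1$ and $(\gamma_0,\gamma_1)=(0,1)$ makes $V$ the total variation of the state, and gives $\tilde O(\sqrt{KT}+V^{1/3}T^{2/3})$.

## 5 Lower Bounds

**Theorem 5.1 (Optimality).** In each of (G), (I) and (R), every policy has regret at least $c_kR^*$ on some instance, where $c_k>0$ depends only on $k$. This holds even with the noise $\mathcal N(0,\beta_a^2\sigma_r^2)$ of Trella et al., taking $\sigma_r=1$.

*Proof.* See Appendix A.7.

In particular, no bound of order $\sigma_zT+\sqrt{KT}$ holds uniformly over stable processes. With two arms and $\sigma_z^2=1/T$, the minimax regret is $\tilde\Theta(T^{1-1/(4k)})$.

Now let $m_t(a)=\mu_a+\langle\beta_a,z_t\rangle$ with $\beta_a,z_t\in[-1,1]^2$.

**Theorem 5.2 (No Separation in Dimension Two).** Let $K$ be a sufficiently large perfect square, let $S\le e^{\sqrt K/100}$, and let $T\ge S^4K^4$ be a multiple of $S$. For every policy there is a two-dimensional instance with rewards in $\{-1,1\}$ on which
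$$\operatorname{Regret}(T)\ge\tfrac14K^{1/4}\sqrt{ST}.$$
On each of $S$ known intervals, both coordinates of the state are 2-exact and every arm's mean is 3-exact.

*Proof.* See Appendix A.8.

By Lemma 3.3, every arm's mean in this instance is $(O(L),S)$-forecastable. Yet for $S=K$ and $T=K^8$, the regret exceeds $\sqrt{(K+S)T}$ by a factor of order $T^{1/32}$.

## 6 Conclusion and Future Work

When one hidden scalar drives all the rewards, an agent can learn the arms once and then pay only for forecasting. This determines the minimax dynamic regret of latent AR bandits up to logarithms. The general principle fails with two hidden coordinates.

### 6.1 Future Work

The optimal rate requires tuning $\alpha$. We do not know whether it can be attained without knowing $\sigma_z$, $V$ or $S$. Theorem 5.2 uses coefficients that change between regimes, so vector states with one fixed recurrence remain open. We have not optimized the logarithmic factors or tested RULER empirically.

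## A Proofs

### A.1 Proof of Lemma 3.3

We apply exponential weights with a switching prior (Cesa-Bianchi and Lugosi, 2006).

A *template* is a $k$-exact sequence on an interval, clipped to $[-2,2]$ and rounded down to multiples of $1/T$. Each entry of a $k$-exact sequence is a polynomial of degree at most $T$ in its $2k+1$ coefficients and initial values. A template on a given interval is thus determined by the signs of at most $T(4T+1)$ such polynomials. By Lemma B.3, there are $M=T^{O(k)}$ templates in all.

An *expert* $f$ is a list of templates that tile $[1,T]$. Give a list of $q$ templates the weight $\pi(f)=(2M)^{-q}$. The total weight is at most 1. Write $r_i=y_i+\varepsilon_i$ and
$$Z_i=\sum_f\pi(f)\exp\Big(-\tfrac14\sum_{l<i}\big[(r_l-f_{t_l})^2-\varepsilon_l^2\big]\Big).$$
Let $\phi_i$ be the average of $f_{t_i}$ with weights proportional to these summands. The normalized weights do not involve the unobserved terms $\varepsilon_l^2$.

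For $u=y_i-f_{t_i}\in[-4,4]$, sub-Gaussianity gives
$$\mathbb E\,e^{-(u^2+2u\varepsilon_i)/4}\le e^{-u^2/8}\le1-u^2/20 .$$
By Jensen's inequality, $\mathbb E\log(Z_{i+1}/Z_i)\le-\mathbb E(\phi_i-y_i)^2/20$. Sum over $i$, and bound $Z_{N+1}$ below by one summand. For every expert $f$, this gives
$$\mathbb E\sum_i(\phi_i-y_i)^2\le20\log\frac1{\pi(f)}+5\sum_i(y_i-f_{t_i})^2 .$$

Affine maps preserve $k$-exactness. So on each piece, $\mu+\beta z$ is within distance 2 of a template. Use these templates on the $s$ pieces that are met, and zero templates elsewhere. This expert has at most $2s+1$ templates, and the bound is $O(skL)$. ∎

### A.2 Proof of Lemma 3.4

Case (R) is immediate, as are the cases $V=0$ and $\sigma_z=0$. Otherwise, factor $1-\sum_{j=1}^k\gamma_jx^j=\prod_{i=1}^k(1-\lambda_ix)$ over $\mathbb C$.

The map $u\mapsto(u_t-\lambda u_{t-1})_{p<t\le q}$, on sequences indexed by $[p,q]$, has the right inverse
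$$u_t=\sum_{p<s\le t}\lambda^{t-s}f_s\quad\text{if }|\lambda|\le1,\qquad u_t=-\sum_{t<s\le q}\lambda^{t-s}f_s\quad\text{if }|\lambda|>1 .$$
In both cases the matrix entries have modulus at most 1.

Consider an interval of length at most $\ell$. If it has at most $k$ rounds, $z$ is already $k$-exact on it. Otherwise, compose the $k$ right inverses and take real parts. This gives a deterministic matrix $Q$, with entries of size at most $\ell^{k-1}$, such that $z-Q\xi$ is $k$-exact on the interval. Only innovations after the interval's first $k$ rounds are used.

**Case (I).** Let $\ell=\lfloor(T/V)^{2/(2k+1)}\rfloor$. Cut $[1,T]$ greedily into intervals of length at most $\ell$ whose innovations, excluding the first round, have total size at most $\ell^{1/2-k}$. On each, $\|Q\xi\|_2\le\ell^{k-1/2}\|\xi\|_1\le1$. The number of intervals is at most $1+T/\ell+V\ell^{k-1/2}$, which gives the claim.

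**Case (G).** Use $\lceil T/\ell\rceil$ intervals of length at most $\ell=\lfloor\sigma_z^{-1/k}\rfloor$. On each, $\mathbb E\|Q\xi\|_2^2\le\sigma_z^2\ell^{2k}\le1$.

Scan each interval while summing the squared entries of $Q\xi$. When the sum would exceed 1, close the current piece, make the offending round a singleton piece, and restart the sum. This produces at most $1+2\|Q\xi\|_2^2$ pieces. Hence $\mathbb ES_k(z)\le3\lceil T/\ell\rceil\le3+6T\sigma_z^{1/k}$. ∎

### A.3 Proof of Lemma 4.1

Index everything by served rounds, and write $b=b(B)$ and $\chi=\chi(B)$. We use $O(T^2)$ concentration bounds, each failing with probability $O(T^{-5})$. Their failure contributes $O(1)$ to the expected loss, so we argue on the event that they hold.

**Step 1: Running averages.** Let $\bar z_i$ be the average of $z_1,\dots,z_i$, with $\bar z_0=0$. Define
$$d_s(a)=(m_s(a)-\bar F_s(a))^2\le16,\qquad D_i(a)=\sum_{s\le i,\ \text{Test}}d_s(a),\qquad W_i=\sum_{s\le i,\ \text{Test}}(z_s-\bar z_{s-1})^2 .$$
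Lemma B.1 and clipping give $(\bar F_s(a)-\mu_a-\beta_a\bar z_{s-1})^2=\tilde O(n/s)$. By the triangle inequality,
$$\Big|\sqrt{D_i(a)}-|\beta_a|\sqrt{W_i}\Big|=\tilde O(\sqrt n).\tag{2}$$
Each round is a Test round with probability $1/4$, so Lemma B.2 gives
$$\sum_{s\le i}(z_s-\bar z_i)^2=\sum_{s\le i}\frac{s-1}{s}(z_s-\bar z_{s-1})^2\le8W_i+O(L).\tag{3}$$

**Step 2: Wins measure slopes.** Condition on the modes and on the data from Average rounds. This fixes every $d_s(a)$. For a set $I$ of rounds, let $d(I,a)$ be the sum of $d_s(a)$ over its Test rounds.

For a dyadic interval $I$, let $I^\circ$ be the set of Test rounds assigned to $I$. The sets $I^\circ$ are pairwise disjoint. By Lemma B.2,
$$d(I^\circ,a)\ge d(I,a)/(2L)-CL.\tag{4}$$
Now condition on the sets $I^\circ$ too. Distinct intervals have independent challengers and independent noise.

In a round $s\in I^\circ$, put $u=m_s(c_I)-\bar F_s(c_I)$ and $v=m_s(c_I)-\phi$. The score increases by $u^2-v^2+2\varepsilon_s(u-v)$. For either sign,
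$$\exp\Big(\pm\tfrac14\sum\varepsilon_s(u-v)-\tfrac1{16}\sum(u^2+v^2)\Big)$$
is a supermartingale. By Ville's inequality it stays below $e^{5L}$, except with probability $e^{-5L}$. Since $40L\le\tau/2$, at all times
$$\tfrac12\sum u^2-\tfrac32\sum v^2-\tfrac\tau2\ \le\ \text{score}\ \le\ \tfrac32\sum u^2+\tfrac\tau2.\tag{5}$$

Let $N_i(a)$ be the number of wins of $a$ through round $i$. By (5), a win from $I$ requires $c_I=a$ and $d(I^\circ\cap[1,i],a)\ge\tau/3$. At most $3D_i(a)/\tau$ intervals meet the second condition. Lemma B.2, applied to their challengers, gives
$$N_i(a)\le6D_i(a)/(n\tau)+CL.\tag{6}$$

For a lower bound, let $A=C'L^2\tau$ with $C'$ a large constant. Cut $[1,i]$ from left to right, closing an interval as soon as its mass $d(\cdot,a)$ reaches $A$. At least $D_i(a)/(2A)-1$ intervals are closed. At most $S-1$ of them meet more than one piece.

Each remaining interval is a union of at most $2L$ dyadic intervals. By (4), one of these has $d(I^\circ,a)\ge9\tau$. For this $I$, consider the event that $c_I=a$ and $\sum v^2\le2\kappa$. By Definition 3.2 and Markov's inequality, it has probability at least $1/(2n)$. By (5), it forces a win. These events are independent, so
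$$N_i(a)\ge\frac1{4n}\Big(\frac{D_i(a)}{2A}-S\Big)-CL.\tag{7}$$

Combining (2), (6) and (7), there is a deterministic $\Lambda=\tilde O(1)$, with $\Lambda\ge1$, such that for all $i$ and $a$,
$$n\tau N_i(a)\le\Lambda(\beta_a^2W_i+n\tau),\qquad\beta_a^2W_i\le\Lambda\tau\,(nN_i(a)+n+S).\tag{8}$$

**Step 3: Every ruler is adequate.** Consider epoch $e$, with ruler $a_e$ and last round $i'$. Let $E_e=\sum_s(\phi_s-m_s(a_e))^2$, summed over all rounds of the epoch. We claim that throughout the epoch,
$$bz_s=w^\top x_s+\zeta_s,\qquad\|w\|=\tilde O(1),\qquad\sum_s\zeta_s^2=\tilde O\big(\tau(n+S)+E_e\big),\tag{9}$$
where $x_s=(1,\phi_s)^\top$. No arm has more than $2^e$ wins at round $i'$, so (8) gives
$$b^2W_{i'}\le\Lambda\tau(2n2^e+S).$$

If $n2^e\le4\Lambda n+S$, then (3) proves (9) with $w=(b\bar z_{i'},0)^\top$.

Otherwise $e\ge1$, and the epoch began after a round $i\le i'$ with $N_i(a_e)=2^{e-1}>2\Lambda$. The first part of (8) gives $n\tau2^e\le4\Lambda\beta_{a_e}^2W_i$. In particular, $W_i>0$ and $\beta_{a_e}\ne0$. Since $S<n2^e$,
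$$b^2W_i\le3\Lambda n\tau2^e\le12\Lambda^2\beta_{a_e}^2W_i .$$
Thus $b\le4\Lambda|\beta_{a_e}|$, and (9) holds with $w=(b/\beta_{a_e})(-\mu_{a_e},1)^\top$.

It remains to bound $E_e$. The ruler's error in a round is determined before the mode is drawn. So $\mathbb E\sum_eE_e$ is four times the expected error on Track rounds. Given the modes and the Average and Test data, each epoch has a fixed ruler and fixed Track rounds. There are at most $L+1$ epochs. Definition 3.2 therefore gives
$$\mathbb E\sum_eE_e\le4(L+1)\kappa S.\tag{10}$$

**Step 4: Regression.** Condition on everything except the arms and noise in Fit rounds. This fixes the epochs and the vectors $x_s$. For a Fit round $i$, let $s$ range over the earlier Fit rounds of its epoch, and put
$$H_i=n\,\mathrm{Id}+\sum_sx_sx_s^\top,\qquad q_i=x_i^\top H_i^{-1}x_i,\qquad\omega_{is}=x_i^\top H_i^{-1}x_s .$$
Since $\|x_s\|^2\le5$, we have $\sum_s\omega_{is}^2\le q_i$ and $|\omega_{is}|\le\sqrt{5q_i/n}$. Lemma B.1 gives, for every $a\in B$,
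$$\Big|F_i(a)-\sum_s\omega_{is}m_s(a)\Big|=\tilde O(\sqrt{nq_i}).$$

For $a,a'\in B$, (9) gives $m_s(a)-m_s(a')=\theta^\top x_s+\lambda\zeta_s$ with $\|\theta\|=\tilde O(1)$ and $|\lambda|\le\chi$. Moreover,
$$\Big|\sum_s\omega_{is}\theta^\top x_s-\theta^\top x_i\Big|=n\,|\theta^\top H_i^{-1}x_i|\le\sqrt{nq_i}\,\|\theta\| .$$
With Cauchy–Schwarz for the terms in $\zeta$, we obtain
$$\operatorname{osc}_B(F_i-m_i)\le\tilde O(\sqrt{nq_i})+\chi\sqrt{q_i}\,\|\zeta\|_2+\chi|\zeta_i| .$$

Within an epoch, $q_i\le5$, and telescoping determinants gives $\sum_i\log(1+q_i)\le2\log(1+5T)$. Hence $\sum_iq_i=O(L)$. The loss on the epoch's Fit rounds is therefore $\tilde O(n+\chi^2\|\zeta\|_2^2)$.

Sum over epochs and apply (9) and (10). Finally, each round's loss is determined before its mode is drawn, so the expected total loss is four times that on Fit rounds. ∎

### A.4 Proof of Lemma 4.2

Write $h=h_j\ge1/(2T)$. Let $g(z,a)$ be the gap of arm $a$ when the state is $z$. It is convex in $z$, so
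$$I_a=\{z\in[-1,1]:g(z,a)\le h\}$$
is an interval. Let $\delta(z)$ be the oscillation of $\beta$ over $\{a:z\in I_a\}$, and define the measure $\nu(dz)=\delta(z)\,dz/h$.

Partition $[-1,1]$ into consecutive cells $C_1,\dots,C_M$ with $\nu(C_i)=\eta$ for $i<M$ and $\nu(C_M)\le\eta$. The piecewise linear function $g(\cdot,a)\wedge h$ has derivative at most $\delta(z)$ in absolute value, almost everywhere. It therefore varies by at most $\eta h$ on each cell. Let $A_i=\{a:I_a\cap C_i\ne\emptyset\}$.

**Step 1: Each arm meets few cells.** Let $I_a=[l,r]$ and $z\in(l,r)\cap I_{a'}$. The affine function $g(\cdot,a)-g(\cdot,a')$ is at least $-h$ at $z$, and at most $h$ at $l$ and $r$. Hence
$$-\frac{2h}{z-l}\le\beta_{a'}-\beta_a\le\frac{2h}{r-z}.$$
Also $\delta\le2$, so
$$\nu(I_a)\le2\int_0^2\min(2/h,2/x)\,dx=O(L).$$
Thus $I_a$ meets a run of at most $q$ consecutive cells, for an integer $q=O(L^2)$. In particular, $\sum_i|A_i|\le qK$.

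**Step 2: Distant cells have disjoint slope ranges.** Let $i'\ge i+q$, $a\in A_i$ and $a'\in A_{i'}$. By Step 1, $a'\notin A_i$ and $a\notin A_{i'}$. So $a$ is strictly better than $a'$ at some point of $C_i$, and strictly worse at some point of $C_{i'}$. It follows that $\beta_a<\beta_{a'}$.

The ranges $R_i=[\min_{A_i}\beta,\max_{A_i}\beta]$ are therefore disjoint within each residue class of $i$ modulo $q$. For $i<M$, the equality $\nu(C_i)=\eta$ implies $|R_i|\ge\eta h/2$, and so $b(A_i)\ge\eta h/4$. Hence
$$\chi(A_i)\le\int_{R_i}\frac{d\beta}{\max(|\beta|,\eta h/4)} .$$
The integral over all of $[-1,1]$ is $O(L)$. Summing over residue classes, and using $\chi(A_M)\le2$, gives $\sum_i\chi(A_i)=O(qL)$.

**Step 3: Each cell uses few nodes.** Let $X_i$ be the set of vectors within distance $\eta h$ of $g(z,\cdot)\wedge h$ for some $z\in C_i$. Its diameter is at most $3\eta h$. It contains $\hat g_t^j$ whenever round $t$ is accurate at level $j$ and $z_t\in C_i$.

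Given the past and its center, a new ball meets $X_i$ exactly when $G\ge G_0$, for some integer $G_0\ge1$. It contains $X_i$ when $G\ge G_0+1$. So its probability of containing $X_i$ is at least half its probability of meeting $X_i$.

Sum this inequality over the balls created while no ball yet contains $X_i$. The expected number that meet $X_i$, up to and including the first that contains it, is at most 2. The oldest suitable node is always selected, so no other node is selected for an input in $X_i$.

**Step 4: Conclusion.** Suppose a useful node is selected in an accurate round with $z_t\in C_i$. By (1), $B\subseteq A_i$.

We also have $\chi(B)\le4\chi(A_i)$. This is trivial if $\chi(A_i)\ge1/2$. Otherwise, every slope in $A_i$ has size at least $b(A_i)/2$, which gives the inequality. By Step 3, the two expectations in the lemma are at most $2\sum_i|A_i|$ and $8\sum_i\chi(A_i)$. ∎

### A.5 Proof of Theorem 4.3

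Except with probability $(J+1)T\cdot2^{-4L}$, every draw of $G$ is at most $4L$. All radii at level $j$ are then at most $h_j/8$. The exceptional event contributes $O(1)$ to the regret.

Outside that event, the arm sets selected in a round are nested. Indeed, an arm missing from level $j$ has $\hat g_t^{j+1}(a)=h_{j+1}$. The next center then has $v(a)\ge7h_{j+1}/8$, so the arm is missing from level $j+1$ too.

Let $X_{t,j}$ indicate that round $t$ is accurate at level $j$, that its level-$j$ node has radius at most $h_j/8$, and that it is not accurate at level $j+1$. Apply (1) at the largest accurate level that is at most $j_t$. By nestedness,
$$g_t(a_t)\le h_{j_t}+\sum_{j<J}h_jX_{t,j}.\tag{11}$$
We have $\alpha/4\le p_jh_j\le\alpha$, so the first term has expectation at most $(J+1)\alpha$.

Suppose that $X_{t,j}=1$. By (1), $B$ contains a best arm, and $\hat g_t^{j+1}$ is exactly correct outside $B$. On $B$, its error is at most $\operatorname{osc}_B(F_t-m_t)$. This oscillation must therefore exceed $\eta h_j/2$. Since $\eta h_j\le4$,
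$$X_{t,j}\le\frac{16}{(\eta h_j)^2}\big(1\wedge\operatorname{osc}_B(F_t-m_t)^2\big).$$
The indicator $X_{t,j}$ is determined before $j_t$ is drawn, so
$$p_j\,\mathbb E\sum_tX_{t,j}=\mathbb E\sum_t\mathbb I[j_t=j]\,X_{t,j}.$$

Now condition on the whole schedule $(j_t)$, on the radii at levels up to $j$, and on all randomness and rewards of levels below $j$. Those levels never use data from level $j$ or above. The conditioning therefore fixes the level-$j$ nodes, the rounds that each serves, and which of them are useful. It does not affect their internal randomness or their reward noise.

Apply Lemma 4.1 to each useful node. Then apply Lemma 4.2, using $\chi^2\le2\chi$. This gives
$$h_j\,\mathbb E\sum_tX_{t,j}=\frac{\tilde O(\kappa(K+S))}{p_jh_j}=\tilde O\Big(\frac{\kappa(K+S)}\alpha\Big).$$
Summing (11), with $J=O(L)$, proves the first bound. The second follows by substitution, or from the trivial bound $4T$ when $\kappa(K+S)>T$. ∎

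### A.6 Proof of Theorem 4.4

For (I) and (R), combine Theorem 4.3 with Lemmas 3.3 and 3.4.

For (G), let $R=1+4\sqrt L$. The event $\max_t|z_t|>R$ has probability at most $2Te^{-8L}$. Since $g_t(a)\le2+2|z_t|$, Cauchy–Schwarz shows that this event contributes $O(1)$ to the regret.

For every other path, the rescaled problem has state $z/R\in[-1,1]^T$, with $S_k(z/R)\le S_k(z)$. Apply the first bound of Theorem 4.3 conditionally on $z$. That bound is affine in $S$, so we may average over $z$ and tune $\alpha$ to the bound on $\mathbb ES_k(z)$. Undoing the rescaling costs the factor $R$. ∎

### A.7 Proof of Theorem 5.1

It suffices to prove a lower bound for each term of $R^*$. Taking every $\beta_a=1$ and revealing $z$ leaves a stationary bandit with unit Gaussian noise. Lemma B.4 then gives $c\sqrt{KT}$.

For the second term, take $\mu_a=0$ and $\beta_a\in\{-1,1\}$, with both signs present. Every arm reveals $y_t=z_t+\mathcal N(0,1)$. We give the agent all of $y$ in advance. Its regret in round $t$ is $|z_t|-\beta_{a_t}z_t$.

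**Case (G).** Assume $\sigma_z>0$, and let $\rho=1-\sigma_z^{1/k}$. Let $z$ be the centered stationary process with AR polynomial $(1-\rho x)^k$. Its spectral density is
$$f(\omega)=\sigma_z^2\,|1-\rho e^{i\omega}|^{-2k}\le1 .$$
Since $|1-\rho e^{i\omega}|^2\le(1-\rho)^2+\omega^2$, we have $f(\omega)\ge1/e$ for $|\omega|\le(1-\rho)/\sqrt k$. So the variance $v=\frac1{2\pi}\int_{-\pi}^{\pi}f$ satisfies $c\,\sigma_z^{1/k}/\sqrt k\le v\le1$.

The covariance matrix of $z$ satisfies $\Sigma\preceq\mathrm{Id}$. Thus $\mathbb E[z\mid y]$ has covariance $\Sigma^2(\Sigma+\mathrm{Id})^{-1}\preceq\Sigma/2$. Each round costs at least
$$\mathbb E|z_t|-\mathbb E\big|\mathbb E[z_t\mid y]\big|\ge(1-2^{-1/2})\sqrt{2v/\pi}\ge c\,k^{-1/4}\sigma_z^{1/(2k)} .$$

**Cases (R) and (I).** We use the standard construction with random signs (Besbes et al., 2014; Jia et al., 2023). Let
$$z_t=\ell^{-1/2}\sum_{j\ge0}s_j\,\psi(t/\ell-j),$$
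where the $s_j$ are independent uniform signs and $0\le\psi\le1$ vanishes outside $(0,1]$. Each bump has Euclidean norm at most 1. Any guess of its sign is therefore wrong with probability at least $\mathbb P(\mathcal N(0,1)>1)$. So each round with $\psi=1$ costs at least $c\ell^{-1/2}$.

For (R), take $\psi=\mathbb I_{(0,1]}$ and $\ell=\lceil T/S\rceil$. The regret is at least $c\sqrt{ST}$.

For (I), assume $V>0$, and take $\psi$ smooth and equal to 1 on $[1/4,3/4]$. The $k$-th differences of $z$ are at most $\|\psi^{(k)}\|_\infty\ell^{-k-1/2}$ in size. The budget is thus met by $\ell=\lceil C_k(T/V)^{2/(2k+1)}\rceil$ with $C_k$ large. If $\ell\le T$, the regret is at least $cT\ell^{-1/2}$, as required. If $\ell>T$, the second term of $R^*$ is $O_k(\sqrt T)$ and is covered by the first. ∎

### A.8 Proof of Theorem 5.2

**Construction.** Let $n=\sqrt K$, $\ell=T/S$ and $h=\sqrt{n/\ell}$. Then
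$$h^2\le S^{-3}n^{-6},\qquad hT=K^{1/4}\sqrt{ST}.$$
Split time into $S$ blocks of length $\ell$. In the $i$-th round of a block, the state is
$$(x_i,w_i)=\big(i/\ell,\ h\cos(\omega i+\varphi)\big),$$
where $\omega$ and $\varphi$ are independent and uniform on $[0,2\pi)$, drawn afresh for each block.

Split the arms into $n$ groups of size $n$. Choose one *secret* arm in each group, independently and uniformly. With $u_g=g/n$, an arm in group $g$ has base mean
$$m^0=u_gx_i-\tfrac12u_g^2=\tfrac12x_i^2-\tfrac12(x_i-u_g)^2\in[-\tfrac12,\tfrac12].$$
Its mean is $m^0+w_i$ if it is secret, and $m^0$ otherwise. Rewards lie in $\{-1,1\}$. Each block consists of a ramp and a sinusoid, so the exactness claims hold.

Call a pull *far* if $|x_i-u_g|>2/n$. A far pull loses at least $1/n^2$ in base mean. The oracle earns at least the best base mean plus $\max(w_i,0)$, and $\mathbb E\max(w_i,0)=h/\pi$. Averaging over the construction,
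$$\operatorname{Regret}(T)\ge hT/\pi-\mathbb E\big[hN_{\rm secret}-N_{\rm far}/n^2\big],\tag{12}$$
where $N_{\rm secret}$ and $N_{\rm far}$ count secret and far pulls.

Let $Q=\log(nS)$ and $M=\lfloor Q/h^2\rfloor$. An *overflow* is the $(M+1)$-st secret pull in a block. Let $A$ be the event that an overflow occurs, and that at most $\ell/n$ far pulls are made up to and including the first overflow.

Outside $A$, there are two possibilities. If no overflow occurs, then $N_{\rm secret}\le SM\le TQ/n$. Otherwise, $N_{\rm far}/n^2\ge\ell/n^3\ge hT$. So (12) gives
$$\operatorname{Regret}(T)\ge hT\big(1/\pi-Q/n-\mathbb P(A)\big).\tag{13}$$
Since $Q/n\le0.01+o(1)$, it remains to show that $\mathbb P(A)\to0$ as $n\to\infty$.

Let $\mathbb P_0$ be the law with $w=0$. Let $\mathbb P'$ be the law in which $w$ affects only the first $M$ secret pulls of each block. The laws $\mathbb P$ and $\mathbb P'$ agree until the first overflow is selected, so $\mathbb P(A)=\mathbb P'(A)$.

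**Without a signal, $A$ is unlikely.** Under $\mathbb P_0$, the actions are independent of the secret arms. Condition on the actions, and keep only the pulls made while the count of far pulls is at most $\ell/n$. In any block, each group then has at most $4\ell/n+1+\ell/n\le6\ell/n$ pulls.

Fix a block, and let $Y_g$ be $h^2$ times the number of these pulls that hit the secret arm of group $g$. The $Y_g$ are independent, lie in $[0,6]$, and have total mean at most $h^2\ell/n=1$. Hence $\mathbb E_0\exp(\sum_gY_g)\le C$. An overflow requires $\sum_gY_g>Q$, so
$$\mathbb P_0(A)\le CSe^{-Q}=C/n .$$

**The truncated signal cannot be detected.** Fix the secret arms, the policy's random seed, and the history before a block. Let $\iota_i$ indicate that round $i$ is one of the block's first $M$ secret pulls. Put $\zeta_i=r_i/(1+r_im_i^0)$, where $m_i^0$ is the base mean of the pulled arm.

Under $\mathbb P_0$, $\zeta_i$ has conditional mean 0 and conditional variance $1/(1-(m_i^0)^2)\le4/3$. For fixed $w$, the likelihood ratio of $\mathbb P'$ to $\mathbb P_0$ is the martingale
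$$Z_i(w)=\prod_{s\le i}(1+\iota_sw_s\zeta_s).$$
Dividing $Z_i^2$ by $\prod_{s\le i}(1+\frac43h^2\iota_s)$ gives a supermartingale. Therefore $\mathbb E_0Z_\ell(w)^2\le(1+\frac43h^2)^M\le e^{2Q}$.

The likelihood ratio of the whole block is $\mathbb E_wZ_\ell$. The martingale $\mathbb E_wZ_i$ has increments $\iota_i\zeta_i\,\mathbb E_w[w_iZ_{i-1}]$. Consequently,
$$
\begin{aligned}
\mathbb E_0(\mathbb E_wZ_\ell)^2-1
&\le\tfrac43\sum_i\mathbb E_0\big(\mathbb E_w[w_iZ_{i-1}]\big)^2\\
&\le\tfrac43\,\mathbb E_0\sum_i\big(\mathbb E_w[w_iZ_\ell]\big)^2\\
&\le\tfrac23h^2\,\mathbb E_0\mathbb E_wZ_\ell^2\ \le\ h^2e^{2Q}.
\end{aligned}
$$
The second step is conditional Jensen. The third is Bessel's inequality, since $\mathbb E_w[w_iw_{i'}]=\frac12h^2\,\mathbb I[i=i']$.

Relative entropy is at most this chi-squared divergence. The chain rule over blocks shows that the joint laws of the secret arms and the history satisfy
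$$\mathrm{KL}(\mathbb P'\,\|\,\mathbb P_0)\le Sh^2e^{2Q}=S^3n^2h^2\le n^{-4}.$$
Pinsker's inequality gives $\mathbb P(A)\le C/n+n^{-2}$. For large $n$, the right side of (13) is at least $hT/4$. Some fixed choice of secret arms, frequencies and phases has at least this average regret. ∎

## B Auxiliary Theorems and Lemmas

**Lemma B.1 (Importance-Weighted Sums).** Let $Y_s=N\iota_sr_s$ be independent, where $\iota_s$ is Bernoulli$(1/N)$ and independent of $r_s$. Suppose that $r_s$ is 1-sub-Gaussian about a mean in $[-2,2]$. For fixed weights $\omega$, with probability at least $1-T^{-5}$,
$$\Big|\sum_s\omega_s(Y_s-\mathbb Er_s)\Big|\le CL\big(\sqrt N\|\omega\|_2+N\|\omega\|_\infty\big).$$

This is Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10), applied with $\mathbb E|Y_s|^p\le p!\,C^pN^{p-1}$.

**Lemma B.2 (Multiplicative Chernoff Bound).** A sum $X$ of independent variables in $[0,16]$ satisfies $\frac12\mathbb EX-CL\le X\le2\mathbb EX+CL$ with probability at least $1-T^{-5}$.

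**Lemma B.3 (Sign Patterns; Matoušek, 2002, Theorem 6.2.1).** Let $N\ge d\ge2$. Any $N$ real polynomials of degree at most $D$ in $d$ variables have at most $(50DN/d)^d$ sign patterns.

**Lemma B.4 (Lattimore and Szepesvári, 2020, Theorem 15.2).** For $T\ge K-1$, every policy has regret at least $\frac1{27}\sqrt{(K-1)T}$ on some stationary bandit with means in $[0,1]$ and unit Gaussian noise.
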